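# Full-Matrix AdaGrad in Hilbert Spaces: Rough Targets, Minimax Rates and a Single Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

Full-matrix AdaGrad preconditions each stochastic gradient with an operator built from the gradients seen so far. We ask whether this changes the exponent of the learning rate, for least squares in a Hilbert space with sub-Gaussian inputs and noisy outputs. We show that one averaged pass, with a warm-up but without projection or clipping, satisfies the risk bound of ridge regression with a regularization parameter that can be almost as small as $n^{-2}$. For stochastic gradient descent (SGD) the limit is $n^{-1}$. Under a source condition of order $r\le 1/2$ and a capacity condition of order $\nu$, AdaGrad therefore attains the minimax rate whenever $2r+\nu>1/2$, while SGD needs $2r+\nu\ge1$. On the remaining problems it doubles the exponent of SGD. The results extend to full-matrix RMSProp and one-sided Shampoo, and a larger preconditioning power gives the minimax rate for every $r\le1/2$.

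## 1 Introduction

In least squares problems with a decaying spectrum, the step-size of SGD is limited by the large eigenvalues of the covariance, while a *rough* target has much of its mass on the small ones. One pass over the data then ends too early, and the error decays with a smaller exponent than the statistical problem allows. Adaptive methods such as AdaGrad [10, 19] and Shampoo [13] rescale directions using only the observed gradients. It is natural to ask whether they recover the lost exponent.

For SGD the picture is well developed. Averaging [23] permits constant step-sizes [3], and rates under source and capacity conditions are derived in [9]. The same model underlies the theory of scaling laws [16]. Remedies for slow convergence include multiple passes [22], momentum [28, 30] and preconditioning. In [18, 26] the preconditioner is computed from the inputs and then kept fixed. In [21] it is a fixed operator, tied to the covariance by a *link condition*. Preconditioning is combined with momentum in the recent preprint [31].

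Less is known when the preconditioner is produced by the iteration itself. The regret bounds in [10, 13, 19, 29] give at best $n^{-1/2}$ on noisy data. Faster rates and limit theorems are available in finite dimension under curvature assumptions [2, 12, 15], but they do not cover a spectrum that tends to zero. Power-law spectra have been studied for scalar adaptive step-sizes [7] and for sign descent [14]. For matrix preconditioners, [24] gives experiments and a spectral heuristic suggesting that scaling exponents change. To our knowledge, it has not been proved that full-matrix AdaGrad attains a nonparametric minimax rate that SGD misses.

We prove this. The difficulty is that the preconditioner is random, depends on the iterates and on the current sample, keeps changing, and does not commute with the covariance. We compare it with the covariance only in the operator order and up to constants, and show that this comparison suffices. The resulting risk bound contains no dimension, no smallest eigenvalue and no logarithmic factor.

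**Outline.** Section 2 describes the model and the known rates. Section 3 defines the algorithm. Section 4 states and discusses the results. The Appendix contains the proofs.

## 2 Least Squares with One Pass: State of the Art

Let $\mathcal H$ be a separable real Hilbert space and let $(x_t,y_t)$, $t=1,\dots,n$, be independent copies of $(x,y)\in\mathcal H\times\mathbb R$. Put $\Sigma=\mathbb E[x\otimes x]$. For a positive operator $B$ we write $\|v\|_B^2=\langle v,Bv\rangle$.

**Assumption 1 (Moments).** We have $\operatorname{tr}\Sigma\le1$, and there is $K\ge1$ such that for all $q\ge2$ and $v\in\mathcal H$,
$$\|\langle v,x\rangle\|_{L^q}\le K\sqrt q\,\|v\|_\Sigma,\qquad \|y\|_{L^q}\le K\sqrt q .$$

**Assumption 2 (Noise).** There is $\sigma\in(0,1]$ with $\operatorname{Var}(y\mid x)\ge\sigma^2$ almost surely.

The noise may be heteroscedastic and the regression function may be nonlinear. Let $f_*$ be the $L^2$-projection of $y$ onto the closure of $\{\langle w,x\rangle:w\in\mathcal H\}$. The *excess risk* is
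$$\mathcal E(w)=\mathbb E(\langle w,x\rangle-y)^2-\inf_u\mathbb E(\langle u,x\rangle-y)^2=\|\langle w,x\rangle-f_*\|_{L^2}^2 .$$
Let $(\mu_i,\varphi_i)$ be the eigenpairs of $\Sigma$ with $\mu_i>0$. The variables $\xi_i=\mu_i^{-1/2}\langle\varphi_i,x\rangle$ are orthonormal, and $f_*=\sum_i\alpha_i\xi_i$. The *effective dimension* is $\mathcal N(\lambda)=\operatorname{tr}(\Sigma(\Sigma+\lambda)^{-1})$. We write $\lesssim$ for inequalities up to a constant independent of $n$ and of the tuning.

**Assumption 3 (Source Condition).** For some $r>0$, $\sum_i\mu_i^{-2r}\alpha_i^2\lesssim1$.

**Assumption 4 (Complexity).** For some $\nu\in(0,1]$, $\mathcal N(\lambda)\lesssim\lambda^{-\nu}$ for all $\lambda\in(0,1]$.

The value $r=1/2$ says that the risk has a minimizer in $\mathcal H$. Smaller values describe rougher targets. The benchmark is the bound of ridge regression,
$$\inf_u\{\mathcal E(u)+\lambda\|u\|^2\}+\frac{\mathcal N(\lambda)}n . \tag{2.1}$$
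For $r\le1/2$ and $\lambda=n^{-1/(2r+\nu)}$ it gives the minimax rate $n^{-2r/(2r+\nu)}$, see [6, 22]. Averaged SGD with step-size $\gamma$ behaves like (2.1) with $\lambda=1/(\gamma n)$. Since stability requires $\gamma\lesssim1$, it attains the minimax rate if $2r+\nu\ge1$, and the slower rate $n^{-2r}$ otherwise [9].

## 3 Adaptive Preconditioning: Recursion and Examples

Fix a step-size $\eta>0$, a damping $\delta>0$, a discount $\theta\in(0,1]$, a power $p\in[1/2,1)$ and a warm-up length $m$. Starting from $w_0=0$ and $S_0=0$, let
$$\begin{aligned}
g_t&=(\langle w_{t-1},x_t\rangle-y_t)\,x_t,\qquad S_t=\theta S_{t-1}+g_t\otimes g_t,\\
w_t&=w_{t-1}-\eta\,\mathbf 1\{t>m\}\,(\delta+S_t)^{-p}g_t .
\end{aligned}\tag{3.1}$$
The output is the average
$$\bar w_n=\frac1{n-m}\sum_{t=m}^{n-1}w_t .$$
During the warm-up only the accumulator is updated, as in [17, 25]. Afterwards it continues to be updated with the gradients at the current iterates.

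**Example 1 (AdaGrad).** The choice $p=1/2$, $\theta=1$ is full-matrix AdaGrad.

**Example 2 (RMSProp).** The choice $p=1/2$, $\theta<1$ is full-matrix RMSProp with a constant step-size. The usual factor $1-\theta$ is absorbed into $\eta$ and $\delta$.

**Example 3 (One-sided Shampoo).** For $y\in\mathbb R^k$ take $w\in\mathcal H^k$ and let operators act componentwise. The gradient is $g_t=(e_{t,j}x_t)_{j\le k}$, where $e_t\in\mathbb R^k$ is the residual. If $v\otimes v$ is read as $\sum_jv_j\otimes v_j$, then (3.1) with $p=1/2$ is one-sided Shampoo [13, 29]. Read $|y|$ as the Euclidean norm and $\operatorname{Var}(y\mid x)$ as the total conditional variance. The operator $g_t\otimes g_t=|e_t|^2x_t\otimes x_t$ still has rank one, and $\langle g_t,v\rangle^2\le\langle g_t,(v\otimes v)g_t\rangle$. With these conventions Theorem 4.1 and its proof apply as written, with constants independent of $k$.

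## 4 Adaptive Methods in Hilbert Spaces: Learning Rates

### 4.1 Comparison with Ridge Regression

We replace $(\eta,\delta)$ by the equivalent pair
$$\lambda=\frac{\delta^p}{\eta n},\qquad\beta=\eta\,\delta^{1-p},\qquad\text{so that}\qquad\delta=\beta n\lambda,\quad\eta=\beta^p(n\lambda)^{p-1}.$$
The number $\lambda$ will play the role of the ridge parameter. Put
$$N=1+\mathcal N(\lambda),\qquad L=\log(n\beta/\lambda),\qquad\rho=\eta\operatorname{tr}\big(\Sigma(\delta+m\Sigma)^{-p}\big).$$
The quantity $\rho$ is the analogue of $\gamma\operatorname{tr}\Sigma$ for SGD.

**Definition (Admissible Tuning).** Given a constant $C_0\ge3$, a tuning is *admissible* if $\lambda\le1$, $\theta\ge1-1/m$ and
$$C_0L^6N\le m\le\frac n2,\qquad\beta\ge C_0\big(1+n(1-\theta)\big),\qquad\rho\le\frac1{C_0L^6}.\tag{4.1}$$

The approximation error is measured by
$$\mathcal A_p(\lambda)=\inf_{u\in\mathcal H}\Big\{\mathcal E(u)+\lambda\big\|(I+\Sigma/\lambda)^{p-1/2}u\big\|^2\Big\}.$$
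For $p=1/2$ this is the first term in (2.1).

**Theorem 4.1 (Excess Risk).** *Let Assumptions 1 and 2 hold. There are constants $C_0,C_1$, depending only on $K$ and $\sigma$, such that every admissible tuning satisfies*
$$\mathbb E\big[\mathcal E(\bar w_n)+\lambda\|\bar w_n\|^2\big]\le C_1\Big(\mathcal A_p(\lambda)+\frac{1+\mathcal N(\lambda)}n\Big).$$

We prove the theorem in Appendices B and C. It has the following two consequences.

**Corollary 4.2 (Learning Rates).** *Let Assumptions 1–4 hold with $r\le1-p$. Choose $\lambda$ and $m$ as below, any $\theta\in[1-1/m,1]$, and $\beta=C_0(1+n(1-\theta))$. For large $n$ the tuning is admissible and the following bounds hold.*

**(a)** *If $2r+\nu>1-p$, put $\varepsilon=1-\frac{\max\{\nu,1-p\}}{2r+\nu}>0$, $\lambda=n^{-1/(2r+\nu)}$ and $m=\lceil n^{1-\varepsilon/3}\rceil$. Then*
$$\mathbb E\,\mathcal E(\bar w_n)\lesssim n^{-\frac{2r}{2r+\nu}} .$$

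**(b)** *If $2r+\nu\le1-p$, put $\lambda=(n^{-1}\log^8n)^{1/(1-p)}$ and $m=\lfloor n/2\rfloor$. Then*
$$\mathbb E\,\mathcal E(\bar w_n)\lesssim\Big(\frac{\log^8n}n\Big)^{\frac{2r}{1-p}} .$$

**Corollary 4.3 (Finite Dimension).** *Let Assumptions 1 and 2 hold with $\mathcal H=\mathbb R^d$ and $\operatorname{tr}\Sigma=1$, and let $w_*$ minimize the risk. There are $n_0,C$, depending only on $K$ and $\sigma$, such that for $n\ge\max\{n_0,d\log^7n\}$ AdaGrad has an admissible tuning with*
$$\mathbb E\,\mathcal E(\bar w_n)\le C\Big(\frac dn+\frac{(\operatorname{tr}\Sigma^{1/2})^2\|w_*\|^2\log^{13}n}{n^2}\Big).$$

### 4.2 Lower Bounds

Let $\nu\in(0,1)$ and let $x$ be centered Gaussian with $\mu_i=\mu_1i^{-1/\nu}$ and $\operatorname{tr}\Sigma=1$. Let $y-f_*$ be standard Gaussian and independent of $x$. The *worst-case risk* of an estimator is the supremum of its expected excess risk over all $f_*$ with $\sum_i\mu_i^{-2r}\alpha_i^2\le1$. Assumptions 1–4 hold throughout this class, with $K=2$ and $\sigma=1$.

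**Theorem 4.4 (Lower Bounds).** *For large $n$, the worst-case risk is*

**(a)** *$\gtrsim n^{-2r/(2r+\nu)}$ for every estimator;*

**(b)** *$\gtrsim n^{-2r}$ for every deterministic convex combination of the iterates of one-pass SGD, started at zero, with deterministic step-sizes $\gamma_t\ge0$ satisfying $\sum_t\gamma_t\lesssim n$;*

**(c)** *$\gtrsim n^{-2r/(1-p)}$ for every admissible tuning of (3.1), if $2r+\nu<1-p$.*

Parts (a) and (b) are standard, and we include them to make the comparison self-contained. Part (b) covers every schedule in the stable range $\gamma_t\le2/\operatorname{tr}\Sigma$.

We close with some comments.

**(a) The exponents.** For $r\le1/2$, the best worst-case risk in the Gaussian model is $n^{-e+o(1)}$, with $e$ as follows.

| Range | SGD | AdaGrad, RMSProp (admissible) | Minimax |
|---|---|---|---|
| $2r+\nu\ge1$ | $\frac{2r}{2r+\nu}$ | $\frac{2r}{2r+\nu}$ | $\frac{2r}{2r+\nu}$ |
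| $\frac12<2r+\nu<1$ | $2r$ | $\frac{2r}{2r+\nu}$ | $\frac{2r}{2r+\nu}$ |
| $2r+\nu\le\frac12$ | $2r$ | $4r$ | $\frac{2r}{2r+\nu}$ |

For example, $r=\nu=1/4$ gives $n^{-1/2}$ for SGD and $n^{-2/3}$ for AdaGrad. If $\nu\ge1/2$, AdaGrad is minimax optimal however rough the target is.

**(b) The power.** With $p=1-r$, case (a) of Corollary 4.2 always applies. A single pass is then minimax optimal for all $r\in(0,1/2]$ and all $\nu$.

**(c) The preconditioner keeps moving.** In case (a) of Corollary 4.2 the warm-up uses a vanishing fraction of the data. Afterwards the AdaGrad accumulator still grows by a polynomial factor. With $\theta=1-1/m$, the RMSProp accumulator is renewed polynomially many times.

**(d) Acceleration without momentum.** In the setting of Corollary 4.3, accelerated SGD has a bound of order $d/n+d\|w_*\|^2/n^2$ [28]. Since $(\operatorname{tr}\Sigma^{1/2})^2\le d$, AdaGrad matches it up to logarithms. Its second term is free of $d$ when $\operatorname{tr}\Sigma^{1/2}$ is bounded.

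**(e) The method.** We use a link condition and the Heinz inequality to pass between powers of non-commuting operators, as [21] does for a fixed preconditioner. Here the link has to be proved along the trajectory. It then gives two bounds on each increment of the preconditioner, one relative to the covariance and one relative to the preconditioner itself. Stability follows from a Moreau envelope, a Lyapunov function used in [8]. The sharp bound follows from a second Lyapunov function, which measures a dual iterate in the inverse covariance norm, in the spirit of [11].

**(f) What remains open.** Our proof needs the warm-up and the lower bound on $\beta$, and the tuning in Corollary 4.2 depends on $r$ and $\nu$. Theorem 4.4(c) says nothing about tunings outside (4.1). Assumption 1 covers Gaussian inputs, but not every bounded kernel.

## References

[1] R. Ahlswede, A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inf. Theory* 48, 2002.

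[2] S. An, X. Huo. When does dynamic preconditioning preserve the Polyak–Ruppert CLT? A stabilization threshold. arXiv:2604.23498, 2026.

[3] F. Bach, E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NeurIPS*, 2013.

[4] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[5] D. L. Burkholder. Sharp inequalities for martingales and stochastic integrals. *Astérisque* 157–158, 1988.

[6] A. Caponnetto, E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7, 2007.

[7] E. Collins-Woodfin et al. The high line: Exact risk and learning rate curves of stochastic adaptive learning rate algorithms. *NeurIPS*, 2024.

[8] D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.* 29, 2019.

[9] A. Dieuleveut, F. Bach. Nonparametric stochastic approximation with large step-sizes. *Ann. Statist.* 44, 2016.

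[10] J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR* 12, 2011.

[11] N. Flammarion, F. Bach. Stochastic composite least-squares regression with convergence rate $O(1/n)$. *COLT*, 2017.

[12] A. Godichon-Baggioni, P. Tarrago. Non asymptotic analysis of adaptive stochastic gradient algorithms and applications. arXiv:2303.01370, 2023.

[13] V. Gupta, T. Koren, Y. Singer. Shampoo: Preconditioned stochastic tensor optimization. *ICML*, 2018.

[14] F. Kunstner, F. Bach. Scaling laws for gradient descent and sign descent for linear bigram models under Zipf's law. *NeurIPS*, 2025.

[15] R. Leluc, F. Portier. Asymptotic analysis of conditioned stochastic gradient descent. *TMLR*, 2023.

[16] L. Lin, J. Wu, S. Kakade, P. Bartlett, J. Lee. Scaling laws in linear regression: Compute, parameters, and data. *NeurIPS*, 2024.

[17] L. Liu et al. On the variance of the adaptive learning rate and beyond. *ICLR*, 2020.

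[18] S. Ma, M. Belkin. Diving into the shallows: A computational perspective on large-scale shallow learning. *NeurIPS*, 2017.

[19] H. B. McMahan, M. Streeter. Adaptive bound optimization for online convex optimization. *COLT*, 2010.

[20] S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.* 127, 2017.

[21] N. Mücke, E. Reiss. Stochastic gradient descent in Hilbert scales: Smoothness, preconditioning and earlier stopping. arXiv:2006.10840, 2020.

[22] L. Pillaud-Vivien, A. Rudi, F. Bach. Statistical optimality of stochastic gradient descent on hard learning problems through multiple passes. *NeurIPS*, 2018.

[23] B. T. Polyak, A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30, 1992.

[24] V. Ramani, S. V. Jain. On the optimizer dependence of neural scaling laws. arXiv:2605.29387, 2026.

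[25] M. Staib, S. Reddi, S. Kale, S. Kumar, S. Sra. Escaping saddle points with adaptive gradient methods. *ICML*, 2019.

[26] J. Su, D. Zou, C. Wu. Improving implicit regularization of SGD with preconditioning for least square problems. arXiv:2403.08585, 2024.

[27] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[28] A. Varre, N. Flammarion. Accelerated SGD for non-strongly-convex least squares. *COLT*, 2022.

[29] S. Xie, T. Wang, S. Reddi, S. Kumar, Z. Li. Structured preconditioners in adaptive optimization: A unified analysis. *ICML*, 2025.

[30] H. Zhang, Y. Liu, Q. Chen, C. Fang. The optimality of (accelerated) SGD for high-dimensional quadratic optimization. arXiv:2409.09745, 2024.

[31] Preconditioning and momentum are all you need for high-dimensional linear regression. arXiv:2612.08755, 2026.

---

# Appendix

## A Notation

In Appendices A–C the tuning is admissible. The letters $c,C$ denote positive constants that depend only on $K$ and $\sigma$, and not on $C_0$. We take $C_0$ large compared with finitely many of them.

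Let $\mathcal F_t$ be generated by the first $t$ samples. We write $\mathbb E_t$ and $\|\cdot\|_{q|t}$ for the expectation and the $L^q$-norm conditional on $\mathcal F_t$. Put
$$\Sigma_\lambda=\Sigma+\lambda,\qquad\|v\|_*=\|\Sigma_\lambda^{-1/2}v\|,\qquad\nabla(w)=\Sigma w-\mathbb E[yx].$$
Then $\mathbb E_tg_{t+1}=\nabla(w_t)$ and $\mathcal E(0)\le2K^2$. Moreover,
$$\mathcal E(w)=\mathcal E(u)+2\langle\nabla(u),w-u\rangle+\|w-u\|_\Sigma^2,\qquad\|\nabla(u)\|_*^2\le\mathcal E(u).\tag{A.1}$$
The inequality follows from $\langle\nabla(u),v\rangle=\mathbb E[(\langle u,x\rangle-f_*)\langle v,x\rangle]\le\mathcal E(u)^{1/2}\|v\|_\Sigma$.

With $A_t=(\delta+S_t)^p/\eta$ we have
$$A_t\succeq n\lambda,\qquad A_{t+1}(w_{t+1}-w_t)=-g_{t+1}\quad(t\ge m).\tag{A.2}$$
Let $s_t=\sum_{j=0}^{t-1}\theta^j$ and $H_t=S_t+s_t\lambda$. From $\theta^t\le(1+t(1-\theta))^{-1}$ we get $s_t\ge t/(1+t(1-\theta))$. Hence, for $m\le t\le n$,
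$$m/2\le s_t\le t,\qquad(1-\theta)s_t\le1,\qquad\beta s_t\ge C_0t .\tag{A.3}$$
Also $\theta\ge1/2$, $N\le m$, $n\lambda\le\delta$ and $e^L\ge C_0n$.

We use three classical inequalities.

- *Heinz* [4]: if $0\preceq B\preceq B'$ and $s\in[0,1]$, then $B^s\preceq B'^s$.
- *Golden–Thompson* [4]: $\operatorname{tr}e^{B+B'}\le\operatorname{tr}(e^Be^{B'})$ for symmetric matrices.
- *Burkholder* [5]: real martingale differences satisfy $\|\sum_jX_j\|_{L^q}\le q\,(\sum_j\|X_j\|_{L^q}^2)^{1/2}$ for $q\ge2$.

Finally, set $E_0=4K^2+4$.

**Lemma A.1.** *We have $\mathbb E_t[g_{t+1}\otimes g_{t+1}]\succeq\sigma^2\Sigma$. If $\mathcal E(w_t)\le E_0$, then for all $q\ge1$ and all bounded $\mathcal F_t$-measurable $B\succeq0$,*
$$\big\|\langle g_{t+1},Bg_{t+1}\rangle\big\|_{q|t}\le Cq^2\operatorname{tr}(B\Sigma).$$

*Proof.* Write $g_{t+1}=e\,x_{t+1}$. Assumption 2 gives $\mathbb E_t[e^2\mid x_{t+1}]\ge\sigma^2$, which proves the first claim.

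If $\mathcal E(w_t)\le E_0$, then $\|w_t\|_\Sigma\le C$, so $\|e^2\|_{2q|t}\le Cq$. For an orthonormal basis $(b_i)$ we have $\langle x,Bx\rangle=\sum_i\langle x,B^{1/2}b_i\rangle^2$. Minkowski's inequality and Assumption 1 give $\|\langle x_{t+1},Bx_{t+1}\rangle\|_{2q|t}\le Cq\operatorname{tr}(B\Sigma)$. Hölder's inequality finishes the proof. ∎

## B Calculations with the Preconditioner

### B.1 The Link Condition

Let $\tau$ be the first time with $\mathcal E(w_t)>E_0$, and $\tau=\infty$ if there is none. Note that $\tau>m$.

**Lemma B.1.** *There is $C_2$, depending only on $K$ and $\sigma$, such that with probability at least $1-5e^{-2L}$, for all $m\le t\le\min\{\tau,n\}$,*
$$\frac{\sigma^2}4\,s_t\Sigma_\lambda\preceq H_t\preceq C_2\,s_t\Sigma_\lambda .\tag{B.1}$$

*Proof.* Put $h_j=\Sigma_\lambda^{-1/2}g_j$ and $B=\Sigma\Sigma_\lambda^{-1}$. The event $\{j\le\tau\}$ belongs to $\mathcal F_{j-1}$. On it, Lemma A.1 with $q=4L$ and Markov's inequality show that $\|h_j\|^2>U:=CL^2N$ has conditional probability at most $e^{-4L}$. Define
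$$Y_j=h_j\otimes h_j\,\mathbf 1\{\|h_j\|^2\le U,\ j\le\tau\}.$$
By Cauchy–Schwarz and Lemma A.1, the truncation lowers the conditional mean by at most $Ce^{-2L}B\preceq\sigma^2B/2$. Hence, on $\{j\le\tau\}$,
$$\frac{\sigma^2}2B\preceq\mathbb E_{j-1}Y_j\preceq CB,\qquad\mathbb E_{j-1}Y_j^2\preceq CUB .$$

Fix $t\in[m,n]$ and $\kappa\in(0,1]$. Apply Lemma F.1 with
$$X_j=\frac{\kappa\theta^{t-j}}U(Y_j-\mathbb E_{j-1}Y_j),\qquad b_j=\frac{C\kappa^2\theta^{t-j}}U,\qquad u=\frac{\kappa\sigma^2s_t}{4U}.$$
For a small constant $\kappa$ we have $2\sum_jb_j\le u/2$. By (4.1) and (A.3), $u\ge8L$. So, except with probability $4Ne^{-4L}$,
$$\Big\|\sum_{j\le t}\theta^{t-j}(Y_j-\mathbb E_{j-1}Y_j)\Big\|\le\frac{\sigma^2s_t}4 .$$
Since $N\le n\le e^L$, a union bound over $t$ and over the truncation events costs at most $5e^{-2L}$. Outside these events, for $t\le\tau$,
$$\Sigma_\lambda^{-1/2}H_t\Sigma_\lambda^{-1/2}=\sum_{j\le t}\theta^{t-j}Y_j+s_t(I-B).$$
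As $\frac{\sigma^2}2B+I-B\succeq\frac{\sigma^2}2I$, both inequalities follow. ∎

Let $T$ be the first $t\in[m,n]$ at which $\mathcal E(w_t)>E_0$ or (B.1) fails, and $T=\infty$ if there is none. This is a stopping time, and $T\le\tau$. Put $\chi_t=\mathbf 1\{t<T\}$.

### B.2 Bounding the Increments

For fixed $t$ let $G=\delta+\theta S_t$ and split
$$\Delta_{t+1}:=A_{t+1}-A_t=\Delta^+_{t+1}-\Delta^-_{t+1},\qquad\Delta^+_{t+1}=A_{t+1}-\frac{G^p}\eta,\quad\Delta^-_{t+1}=A_t-\frac{G^p}\eta .$$
Both parts are positive by the Heinz inequality, and $\Delta^-_{t+1}$ is $\mathcal F_t$-measurable.

**Lemma B.2.** *Let $m\le t<n$, $q\ge1$, and let $v$ be $\mathcal F_t$-measurable. On $\{t<T\}$,*

1. $\big\|\,\|v\|^2_{\Delta^+_{t+1}}\big\|_{q|t}\le\dfrac{Cq^2}{C_0}\|v\|^2_{\Sigma_\lambda}$,
2. $\|\mathbb E_t[\Delta_{t+1}]v\|_*^2\le\dfrac C{C_0t}\|v\|^2_{A_t}$,
3. $\mathbb E_t\|\Delta_{t+1}v\|_*^2\le\dfrac C{C_0}\|v\|^2_{A_t}$,
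4. $\big\|\,\|g_{t+1}\|^2_{A_{t+1}^{-1}}\big\|_{q|t}\le Cq^2\rho$ *and* $\Sigma\preceq C\rho A_{t+1}$.

*Proof.* We drop the index $t+1$ from $g$ and $\Delta^\pm$. The operators $G$, $S_t$ and $H_t$ commute. Set
$$D=\frac{G^{p-1}H_t}{\eta s_t}.$$
We have $G^{p-1}/\eta\preceq\delta^{p-1}/\eta=1/\beta$ and $H_t\preceq2G$. Together with (B.1), this gives
$$D\preceq\frac C\beta\Sigma_\lambda,\qquad D\preceq\frac2{s_t}A_t .\tag{B.2}$$
Scalar concavity and (A.3) give $\Delta^-\preceq(1-\theta)G^{p-1}S_t/\eta\preceq D$.

To treat $\Delta^+$, define the order-preserving linear map
$$\Psi[Z]=\frac{\sin p\pi}{\pi\eta}\int_0^\infty a^p(G+a)^{-1}Z(G+a)^{-1}\,da .$$
Recall that $s^p=\frac{\sin p\pi}\pi\int_0^\infty a^p\big(\frac1a-\frac1{s+a}\big)da$. Also, $B^{-1}-(B+Z)^{-1}\preceq B^{-1}ZB^{-1}$ for positive invertible $B$ and $Z\succeq0$. Therefore
$$\Delta^+\preceq\Psi[g\otimes g].$$
If $Z$ commutes with $G$, then $\Psi[Z]=pG^{p-1}Z/\eta$. The lower bound in (B.1) thus yields
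$$\Psi[\Sigma_\lambda]\preceq\frac C{s_t}\Psi[H_t]\preceq CD .$$
Now $\langle v,\Psi[g\otimes g]v\rangle=\langle g,\Psi[v\otimes v]g\rangle$ and $\operatorname{tr}(\Psi[v\otimes v]\Sigma)=\langle v,\Psi[\Sigma]v\rangle$. Using Lemma A.1, and then $g\otimes g\preceq\|g\|_*^2\Sigma_\lambda$, we obtain
$$\big\|\,\|v\|^2_{\Delta^+}\big\|_{q|t}\le Cq^2\|v\|_D^2,\qquad\mathbb E_t\Delta^+\preceq CD,\qquad\Delta^+\preceq C\|g\|_*^2D .\tag{B.3}$$
Part 1 follows from (B.2), (B.3) and $\beta\ge C_0$.

If $0\preceq B\preceq b\Sigma_\lambda$, then $\|Bv\|_*^2\le b\|v\|_B^2$. Apply this to $B=\mathbb E_t\Delta^+$ and to $B=\Delta^-$. The two bounds in (B.2) give, in each case,
$$\|Bv\|_*^2\le\frac C{\beta s_t}\|v\|^2_{A_t}.$$
By (A.3) this proves part 2. In the same way, using Cauchy–Schwarz and Lemma A.1,
$$\mathbb E_t\|\Delta^+v\|_*^2\le\frac C\beta\,\mathbb E_t\big[\|g\|_*^2\|v\|^2_{\Delta^+}\big]\le\frac{CN}{\beta s_t}\|v\|^2_{A_t}.$$
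Since $N\le t$, part 3 follows.

Finally, $G\succeq\delta$ and $G\succeq H_t/2\succeq cm\Sigma$. The Heinz inequality gives $A_{t+1}\succeq c\underline A$, where $\underline A=(\delta+m\Sigma)^p/\eta$. We have $\operatorname{tr}(\Sigma\underline A^{-1})=\rho$, and hence $\Sigma\preceq\rho\underline A$. With Lemma A.1 this proves part 4. ∎

## C Error Bounds

### C.1 Stability of the Iterates

Lemma B.1 shows that the link holds while the risk is bounded. We now prove the converse.

**Proposition C.1.** *We have $\mathbb P(T\le n)\le6e^{-2L}$.*

*Proof.* Fix $\ell\in(m,n]$. We claim that
$$\mathbb P\big(T\ge\ell,\ \mathcal E(w_\ell)>E_0\big)\le e^{-3L}.\tag{C.1}$$
A union bound over $\ell$, together with Lemma B.1, then proves the proposition.

Let $k=\lceil\sqrt{C_0}L^6\rceil\le m$. For $m\le t\le\ell$ put $k_t=k+\ell-t\le2n$ and
$$Q_t=\min_u\Big\{\mathcal E(u)+\frac1{k_t}\|w_t-u\|^2_{A_t}\Big\}.$$
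Let $u_t$ be the minimizer and $d_t=w_t-u_t$. The optimality condition is $\nabla(u_t)=A_td_t/k_t$. Hence
$$P_t:=\langle\nabla(w_t),d_t\rangle=\|d_t\|_\Sigma^2+\frac1{k_t}\|d_t\|^2_{A_t},$$
and (A.1) gives $\mathcal E(w_t)=Q_t+P_t$. So $P_t\le E_0$ on $\{t<T\}$. Since $A_t\succeq n\lambda$ and $k_t\le2n$, we also have $\|d_t\|^2_{\Sigma_\lambda}\le2P_t$.

For $t<\ell$, (A.2) gives $\|w_{t+1}-u_t\|^2_{A_{t+1}}\le\|d_t\|^2_{A_t}+R_{t+1}$, where
$$R_{t+1}=\|d_t\|^2_{\Delta^+_{t+1}}-2\langle g_{t+1},d_t\rangle+\|g_{t+1}\|^2_{A_{t+1}^{-1}} .$$
Insert $u_t$ into the definition of $Q_{t+1}$. As $\frac1{k_{t+1}}-\frac1{k_t}=\frac1{k_tk_{t+1}}$, we obtain
$$Q_{t+1}-Q_t\le\frac{P_t+R_{t+1}}{k_{t+1}} .$$
On $\{t<T\}$, Lemmas A.1 and B.2 give, for $q\ge2$,
$$P_t+\mathbb E_tR_{t+1}\le\Big(\frac C{C_0}-1\Big)P_t+C\rho\le C\rho,\qquad\|R_{t+1}\|_{q|t}\le Cq^2 .$$
Summing over $t$ and using $Q_m\le\mathcal E(0)$, we find on $\{T\ge\ell\}$ that
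$$Q_\ell\le2K^2+C\rho L+M,\qquad M=\sum_{t=m}^{\ell-1}\chi_t\,\frac{R_{t+1}-\mathbb E_tR_{t+1}}{k_{t+1}} .$$
Here $C\rho L\le1$. Burkholder's inequality with $q=3L$ gives
$$\|M\|_{L^q}\le Cq^3k^{-1/2}\le CC_0^{-1/4}\le e^{-1},$$
so $\mathbb P(M>1)\le e^{-3L}$.

On $\{T\ge\ell\}$, part 4 of Lemma B.2 and (4.1) give $\Sigma\preceq C\rho A_\ell\preceq A_\ell/k$. If in addition $M\le1$, then
$$\mathcal E(w_\ell)\le2\mathcal E(u_\ell)+2\|d_\ell\|_\Sigma^2\le2Q_\ell\le4K^2+4=E_0 .$$
This proves (C.1). ∎

### C.2 Bounding the Dual Iterate

Fix $u\in\mathcal H$ and put
$$V=N+n\,\mathcal E(u)+n\lambda\big\|(I+\Sigma/\lambda)^{p-1/2}u\big\|^2 .$$
In particular $n\lambda\|u\|^2\le V$. For $t\ge m$ define
$$v_t=w_t-u,\qquad z_t=A_tv_t+n\lambda u,\qquad W_t=\|v_t\|^2_{A_t},\qquad\Phi_t=\|z_t\|_*^2 .$$

**Error Decomposition.** By (A.2), $z_{t+1}-z_t=\Delta_{t+1}v_t-g_{t+1}$. Separating the conditional mean gives
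$$z_{t+1}-z_t=-\Sigma_\lambda v_t+b_t+b_t'+\zeta_{t+1},\tag{C.2}$$
where $b_t=\lambda v_t-\nabla(u)$, $b_t'=\mathbb E_t[\Delta_{t+1}]v_t$ and $\mathbb E_t\zeta_{t+1}=0$. On $\{t<T\}$, we infer from (A.1), (A.2) and Lemmas A.1 and B.2 that
$$\begin{gathered}
\|b_t\|_*^2\le\frac{2W_t}n+2\mathcal E(u),\qquad\|b_t'\|_*^2\le\frac{CW_t}{C_0t},\\
\mathbb E_t\|\zeta_{t+1}\|_*^2\le\mathbb E_t\|z_{t+1}-z_t\|_*^2\le\frac{CW_t}{C_0}+CN .
\end{gathered}\tag{C.3}$$

For $m\le t\le n$ we use the weights
$$\omega_t=\prod_{j=t}^{n-1}\Big(1+\frac8n+\frac1{4j}\Big),\qquad\text{which satisfy}\qquad(n/t)^{1/4}\le\omega_t\le C(n/t)^{1/4}.$$

**Proposition C.2.** *We have*
$$\mathbb E[\chi_m\Phi_m]+\mathbb E[\chi_n\Phi_n]+\sum_{t=m}^{n-1}\omega_{t+1}\,\mathbb E[\chi_tW_t]\le CnV .$$

*Proof.* We first bound $\Phi_m$. With $X=S_m/\delta$ we have $z_m=-n\lambda((I+X)^p-I)u$. Since $0\le(1+s)^p-1\le s^p$ for $s\ge0$, we can write
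$$(I+X)^p-I=X^{1/2}JX^{p-1/2},\qquad\|J\|\le1,$$
where $X^0=I$. On $\{m<T\}$, the link (B.1) gives $X\preceq\frac{Cm}{n\lambda}\Sigma_\lambda$. Therefore $\|\Sigma_\lambda^{-1/2}X^{1/2}\|^2\le Cm/(n\lambda)$. The Heinz inequality gives $X^{2p-1}\preceq C(I+\Sigma/\lambda)^{2p-1}$. Consequently
$$\chi_m\Phi_m\le Cmn\lambda\big\|(I+\Sigma/\lambda)^{p-1/2}u\big\|^2\le CmV,$$
and so $\omega_m\chi_m\Phi_m\le CnV$.

Next, (C.2) gives
$$\mathbb E_t\Phi_{t+1}\le\Phi_t-2\langle z_t,v_t\rangle+2\Phi_t^{1/2}\big(\|b_t\|_*+\|b_t'\|_*\big)+\mathbb E_t\|z_{t+1}-z_t\|_*^2 .$$
On $\{t<T\}$ we use $n\lambda\|v_t\|^2\le W_t$, Young's inequality and (C.3):
$$\begin{aligned}
-2\langle z_t,v_t\rangle&=-2W_t-2n\lambda\langle u,v_t\rangle\le-W_t+n\lambda\|u\|^2,\\
2\Phi_t^{1/2}\|b_t\|_*&\le\frac8n\Phi_t+\frac14W_t+\frac n4\mathcal E(u),\\
2\Phi_t^{1/2}\|b_t'\|_*&\le\frac1{4t}\Phi_t+\frac C{C_0}W_t .
\end{aligned}$$
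For large $C_0$ these bounds combine to
$$\mathbb E_t\Phi_{t+1}\le\Big(1+\frac8n+\frac1{4t}\Big)\Phi_t-\frac12W_t+CV .$$
Multiply by $\omega_{t+1}\chi_t$, take expectations and use $\chi_{t+1}\le\chi_t$. The resulting inequalities telescope. Since $\omega_n=1$ and $\sum_t\omega_{t+1}\le Cn$, the claim follows. ∎

### C.3 Final Bound

*Proof of Theorem 4.1.* On $\{T>n\}$ all $\chi_t$ equal one. Summing (C.2) gives, on this event,
$$(n-m)\,\Sigma_\lambda(\bar w_n-u)=\chi_mz_m-\chi_nz_n+\sum_t\chi_tb_t+\sum_t\chi_tb_t'+\sum_t\chi_t\zeta_{t+1},$$
where the sums run over $m\le t<n$.

We show that each term on the right has second moment at most $CnV$ in the norm $\|\cdot\|_*$. For the first two terms this is Proposition C.2. For the others, (C.3) gives
$$\begin{aligned}
\Big\|\sum_t\chi_tb_t\Big\|_*^2&\le2\sum_t\chi_tW_t+2n^2\mathcal E(u),\\
\Big\|\sum_t\chi_tb_t'\Big\|_*^2&\le C\Big(\sum_t\frac1{t\,\omega_{t+1}}\Big)\sum_t\omega_{t+1}\chi_tW_t,\\
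\mathbb E\Big\|\sum_t\chi_t\zeta_{t+1}\Big\|_*^2&\le C\sum_t\mathbb E[\chi_tW_t]+CnN .
\end{aligned}$$
The first two lines use Cauchy–Schwarz, and the third uses orthogonality of martingale differences. We have $\omega_t\ge1$ and
$$\sum_t\frac1{t\,\omega_{t+1}}\le Cn^{-1/4}\sum_{t\le n}t^{-3/4}\le C,$$
so Proposition C.2 bounds all three lines by $CnV$ in expectation. As $n-m\ge n/2$ and $\|\Sigma_\lambda v\|_*=\|v\|_{\Sigma_\lambda}$, we obtain
$$\mathbb E\big[\chi_n\|\bar w_n-u\|^2_{\Sigma_\lambda}\big]\le CV/n .$$
Moreover,
$$\mathcal E(\bar w_n)+\lambda\|\bar w_n\|^2\le2\mathcal E(u)+2\lambda\|u\|^2+2\|\bar w_n-u\|^2_{\Sigma_\lambda}.$$
Thus the event $\{T>n\}$ contributes at most $CV/n$.

On the complement we use a deterministic bound. Since $p\ge1/2$ and $S_t\succeq g_t\otimes g_t$,
$$\|w_t-w_{t-1}\|^2\le\eta^2\delta^{1-2p}\langle g_t,(\delta+S_t)^{-1}g_t\rangle\le\eta^2\delta^{1-2p}=\frac\beta{n\lambda}.$$
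Hence $\|\bar w_n\|^2\le n\beta/\lambda=e^L$ and $\mathcal E(\bar w_n)+\lambda\|\bar w_n\|^2\le Ce^L$. By Proposition C.1, the event $\{T\le n\}$ contributes at most $Ce^{-L}\le C/n$. Taking the infimum over $u$ completes the proof. ∎

## D Learning Rates

*Proof of Corollary 4.2.* Take $u=\sum_{\mu_i\ge\lambda}\alpha_i\mu_i^{-1/2}\varphi_i$. Since $r\le1-p$,
$$\mathcal A_p(\lambda)\le\sum_{\mu_i<\lambda}\alpha_i^2+2\sum_{\mu_i\ge\lambda}\alpha_i^2(\lambda/\mu_i)^{2-2p}\lesssim\lambda^{2r}.$$

To check admissibility, put $\bar\nu=\max\{\nu,1-p\}$ and $\kappa=\delta/m=\beta n\lambda/m\ge\lambda$. Then
$$n\lambda\rho=\sum_i\mu_i(1+\mu_i/\kappa)^{-p}.$$
If $\kappa\ge1$, the sum is at most $1\le\kappa^{1-\bar\nu}$. Suppose $\kappa<1$. The eigenvalues $\mu_i\le\kappa$ contribute at most $2\kappa\mathcal N(\kappa)\lesssim\kappa^{1-\bar\nu}$. For $s\in[\kappa,1]$, the interval $(s,2s]$ contains at most $2\mathcal N(s)$ eigenval, which contribute
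$$\lesssim\kappa^ps^{1-p-\nu}\le\kappa^ps^{1-p-\bar\nu}\le\kappa^{1-\bar\nu}.$$
Summing over $O(L)$ dyadic intervals, we obtain in all cases
$$\rho\lesssim\frac{\beta n}m\cdot\frac L{n\lambda^{\bar\nu}},\qquad N\lesssim\lambda^{-\bar\nu}.\tag{D.1}$$
For both tunings we have $\beta\lesssim n/m$ and $L\lesssim\log n$.

In case (a), $n\lambda^{\bar\nu}=n^\varepsilon$. So (D.1) gives $\rho\lesssim n^{-\varepsilon/3}\log n$ and $N\lesssim n^{1-\varepsilon}$.

In case (b), $\bar\nu=1-p$ and $n\lambda^{\bar\nu}=\log^8n$. So $\rho\lesssim\log^{-7}n$ and $N\lesssim n\log^{-8}n$.

In both cases (4.1) holds for large $n$. In both cases also $n\lambda^{2r+\nu}\ge1$, so $N/n\lesssim\lambda^{2r}$. Theorem 4.1 gives $\mathbb E\,\mathcal E(\bar w_n)\lesssim\lambda^{2r}$, as claimed. ∎

*Proof of Corollary 4.3.* Take $p=1/2$, $\theta=1$, $\beta=C_0$, $m=\lfloor n/2\rfloor$ and
$$\lambda=(\operatorname{tr}\Sigma^{1/2})^2\,n^{-2}\log^{13}n .$$
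Since $1\le(\operatorname{tr}\Sigma^{1/2})^2\le d$, we have $n^{-2}\le\lambda\le1$ for large $n$, and $L\lesssim\log n$. Further, $N\le2d\le2n\log^{-7}n$ and
$$\rho\le\frac{\eta\operatorname{tr}\Sigma^{1/2}}{\sqrt m}=\sqrt{\frac\beta{n\lambda m}}\operatorname{tr}\Sigma^{1/2}\lesssim\log^{-13/2}n .$$
The tuning is therefore admissible for $n\ge n_0$. Apply Theorem 4.1 with $\mathcal A_{1/2}(\lambda)\le\lambda\|w_*\|^2$. ∎

## E Lower Bounds

*Proof of Theorem 4.4.* We use the identity
$$\mathcal E(w)=\sum_i\big(\sqrt{\mu_i}\,\langle w,\varphi_i\rangle-\alpha_i\big)^2 .$$
Since $\mu_{i+1}\ge2^{-1/\nu}\mu_i$, for every $s\in(0,1]$ the first index $j$ with $\mu_j\le s$ satisfies $\mu_j\gtrsim s$.

**(a)** Let $\alpha_i=\pm(4n)^{-1/2}$ for $i\le d$ and $\alpha_i=0$ otherwise. These targets belong to the class if $d\mu_d^{-2r}\le4n$, which allows $d\gtrsim n^{\nu/(2r+\nu)}$. Changing one sign changes the law of the sample by Kullback–Leibler divergence $1/2$, hence by total variation at most $1/2$. Under uniformly random signs, every rule therefore misidentifies each sign with probability at least $1/4$. This is Assouad's argument [27]. Each wrong sign costs at least $1/(4n)$, so the worst-case risk is at least $d/(16n)$.

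**(b)** Suppose $\sum_t\gamma_t\le\Gamma n$ with $\Gamma\ge1$. Let $j$ be the first index with $\mu_j\le1/(2\Gamma n)$, and take $f_*=\mu_j^r\xi_j$. The SGD iterates satisfy
$$\mathbb E\big[\sqrt{\mu_j}\,\langle w_t,\varphi_j\rangle\big]=\mu_j^r\Big(1-\prod_{s\le t}(1-\gamma_s\mu_j)\Big)\le\frac{\mu_j^r}2 .$$
The same bound holds for their convex combinations. By Jensen's inequality the risk is at least $\mu_j^{2r}/4\gtrsim n^{-2r}$.

**(c)** For an admissible tuning, $m/\delta\le1/\lambda$ and $\lambda\le1$. Hence
$$1\ge\rho\ge\frac{\mu_1}{n\lambda}(1+1/\lambda)^{-p}\ge\frac{\mu_1}{2n\lambda^{1-p}},$$
so $\lambda\gtrsim n^{-1/(1-p)}$.

We may assume $C_1\ge1$. Let $j$ be the first index with $\mu_j\le\lambda/(8C_1)$, and take $f_*=\mu_j^r\xi_j$. Because $2r+\nu<1-p$, we have $n\lambda^{2r+\nu}\to\infty$ uniformly over admissible tunings. Thus $N/n\le\mu_j^{2r}$ for large $n$. Also $\mathcal A_p(\lambda)\le\mathcal E(0)=\mu_j^{2r}$. Theorem 4.1 now gives
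$$\mu_j\,\mathbb E\|\bar w_n\|^2\le\frac1{8C_1}\cdot2C_1\mu_j^{2r}=\frac{\mu_j^{2r}}4 .$$
It follows that $\mathbb E[\sqrt{\mu_j}\,\langle\bar w_n,\varphi_j\rangle]\le\mu_j^r/2$. As in (b), the risk is at least $\mu_j^{2r}/4\gtrsim\lambda^{2r}\gtrsim n^{-2r/(1-p)}$. ∎

## F A Probabilistic Bound

The following Bernstein inequality was used in Lemma B.1. It is a variant of a result in [20], and the proof combines the function $\psi$ used there with the method of [1].

**Lemma F.1.** *Let $0\preceq B\preceq I$ be deterministic with $\operatorname{tr}B\le N$. Let $X_1,\dots,X_t$ be self-adjoint martingale differences with $\|X_j\|\le1$ and $\mathbb E_{j-1}X_j^2\preceq b_jB$, for deterministic $b_j\ge0$. Then, for $u\ge2$,*
$$\mathbb P\Big(\Big\|\sum_jX_j\Big\|>u\Big)\le4N\exp\Big(2\sum_jb_j-u\Big).$$

*Proof.* The hypotheses pass to compressions to finite-dimensional subspaces, since $(PXP)^2\preceq PX^2P$ for an orthogonal projection $P$. Along an exhausting sequence of subspaces, the norms of the compressions increase to the operator norm. It therefore suffices to treat matrices.

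Let $\psi(s)=e^s-1-s\ge0$, $M_j=\sum_{i\le j}X_i$ and $F_j=\operatorname{tr}\psi(M_j)$. From $e^s\le1+s+s^2$ on $[-1,1]$ we get $\mathbb E_{j-1}e^{X_j}\preceq I+b_jB$. The Golden–Thompson inequality and the scalar bound $e^s\le2\psi(s)+2$ give
$$\mathbb E_{j-1}F_j\le F_{j-1}+b_j\operatorname{tr}(e^{M_{j-1}}B)\le F_{j-1}+2b_j(F_{j-1}+N).$$
Hence $\mathbb EF_t\le N\exp(2\sum_jb_j)$. If $M_t$ has an eigenvalue above $u\ge2$, then $F_t\ge\psi(u)\ge e^u/2$. Apply Markov's inequality, and repeat the argument for $-X_j$. ∎
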